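\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{method}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\title{A short proof of a corrected convergence theorem for pseudoinverse-free greedy block nonlinear Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lv, Bao, Xing and Li stated a one-step error bound for the nonlinear greedy average block Kaczmarz method, assuming a Jacobian of full column rank and the componentwise tangential cone condition with constant $\xi<1/2$. We show that the bound is false with the constant $(1-2\xi)/(1+\xi^2)$ printed in their preprint. Under the same assumptions we prove it with $(1-2\xi)/(1+\xi)^2$, the best constant depending only on $\xi$. The proof consists of one substitution and one quotient, and uses no lemma. The same quotient gives the printed bound whenever the block carries at least half of the squared residual, and at all but finitely many steps of every run.
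\end{abstract}

\section{Introduction}
Let $f:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and suppose that the system
\begin{equation}\label{system}
f(x)=0
\end{equation}
has a solution $x_*$. Methods of Kaczmarz type approach $x_*$ using only some of the equations in each update.

For linear systems, Strohmer and Vershynin \cite{SV} obtained a linear rate in expectation by sampling the rows, and Bai and Wu \cite{BW} restricted the sampling to rows with large residuals. Necoara \cite{Necoara} and Chen and Huang \cite{CH} treated blocks of rows by averaging, which requires no pseudoinverse. For nonlinear systems, Wang, Li, Bao and Gao \cite{NRK} analysed the nonlinear randomized Kaczmarz (NRK) method, and Zhang and Li \cite{ZL} added greedy thresholds.

Lv, Bao, Xing and Li \cite{LBXL} combined these ideas in the nonlinear greedy average block Kaczmarz (NGABK) method and its maximum residual variant (MRNABK). Their main result, \cite[Theorem 1]{LBXL}, assumes the tangential cone condition with constant $\xi<1/2$ and a Jacobian $f'(x)$ of full column rank. It asserts that NGABK, with block $\tau_k$ and threshold $\delta_k$, satisfies
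\begin{equation}\label{bound}
\|x_{k+1}-x_*\|_2^2\le\left(1-c\,\frac{\delta_k|\tau_k|\,\sigma_{\min}^2(f'(x_k))}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}\right)\|x_k-x_*\|_2^2
\end{equation}
with $c=(1-2\xi)/(1+\xi^2)$. We call this value the \emph{printed constant}. Our comments on \cite{LBXL} and \cite{ZLT} concern the arXiv preprints; we have not examined the journal versions.

The theorem cannot be proved as printed, because Example \ref{ex1} below contradicts it. The denominator $1+\xi^2$ is imported from \cite[Lemma 4]{ZLT}, whose proof uses $\|a-b\|_2^2\ge\|b\|_2^2-\|a\|_2^2$. That inequality fails for $b=2a\ne0$. The same denominator appears in \cite[Lemma 3.1]{XY} and \cite[Lemma 3.2]{DWZ}. The valid form of the lemma, with $(1+\xi)^2$, is well known; see for instance \cite[Lemma 1]{BLXL}.

Besides \cite{LBXL}, the closest arguments we know are the descent estimate of Xiao and Yin \cite[Lemma 3.4]{XY} and the estimates (17), (18), (20) and (21) of Bao, Li, Xing and Li \cite{BLXL} for a Bregman variant. A corrected proof of \eqref{bound} can be assembled from them. One sums the cone condition into a norm inequality for blocks, splits off the linearization error and bounds it by the Cauchy--Schwarz inequality, and compares the residual with its linearization in a separate lemma. This pattern, including the factor $1-2\xi$, goes back to the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS}.

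In this paper those three steps are replaced by one substitution: each linearized residual equals the true residual times a number $t_i\in[1-\xi,1+\xi]$. We keep the usual expansion of the squared error and the usual singular value bounds. The relative progress of a step is then at least an explicit quotient in the $t_i$. Under the assumptions of \cite{LBXL}, this quotient leads to the following results.
\begin{itemize}
\item Inequality \eqref{bound} holds with $c=(1-2\xi)/(1+\xi)^2$ (Theorem \ref{thm1}), and with no larger constant depending only on $\xi$ (Example \ref{ex2}).
\item The printed constant is valid if $\xi=0$, if $m\le2$, or if the block carries at least half of the squared residual. In any run it fails at most finitely often (Theorem \ref{thm3}). For every $m\ge3$ and $0<\xi<1/2$ it fails for some system (Example \ref{ex2}).
\item The bound printed for MRNABK in \cite[Theorem 2]{LBXL} holds for all such systems exactly when the parameter $\varrho\in(0,1]$ of that method is at most $(1+\xi^2)/(1+\xi)^2$ (Theorem \ref{thm2} and Example \ref{ex3}).
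\end{itemize}

Section \ref{s2} fixes the notation and the assumptions, and Section \ref{s3} recalls the two methods. Section \ref{s4} proves the bounds. Section \ref{s5} contains the counterexample and the extremal systems, and Section \ref{s6} concludes.

\section{Notations and preliminaries}\label{s2}
Put $[m]=\{1,\dots,m\}$. A subscript $\tau\subseteq[m]$ selects entries of a vector or rows of a matrix, and $|\tau|$ is the size of $\tau$. The coordinates of $x\in\mathbb{R}^n$ are written $x^{(i)}$. The largest and the smallest nonzero singular values of $A$ are $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$. Thus $\|A^Ty\|_2\le\sigma_{\max}(A)\|y\|_2$, and $\|Ax\|_2\ge\sigma_{\min}(A)\|x\|_2$ when $A$ has full column rank.

\begin{definition}[\cite{NRK,LBXL}]\label{def}
The function $f$ satisfies the \emph{tangential cone condition} with constant $\xi\in[0,\frac12)$ if, for all $i\in[m]$ and $x,y\in\mathbb{R}^n$,
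\begin{equation}\label{cone}
|f_i(x)-f_i(y)-\nabla f_i(x)^T(x-y)|\le\xi\,|f_i(x)-f_i(y)|.
\end{equation}
\end{definition}

In \cite{LBXL} each equation has its own constant $\xi_i$ and $\xi=\max_i\xi_i$, which amounts to \eqref{cone}. (The range $[0,\xi)$ given there for $\xi_i$ has to be read as $[0,\xi]$, since the maximum is attained.)

We call $f$ \emph{$\xi$-admissible} if it is continuously differentiable, satisfies Definition \ref{def}, has a zero $x_*$, and has a Jacobian of full column rank at every point. These are the assumptions of \cite[Theorems 1 and 2]{LBXL}.

\section{Pseudoinverse-free greedy block nonlinear Kaczmarz methods}\label{s3}
Both methods start from any $x_0\in\mathbb{R}^n$ and stop if $f(x_k)=0$. All statements below concern steps with $f(x_k)\ne0$. Such a step chooses a block $\tau_k\subseteq[m]$ and sets
\begin{equation}\label{step}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=f'_{\tau_k}(x_k)^Tf_{\tau_k}(x_k),\qquad
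\alpha_k=\frac{\|f_{\tau_k}(x_k)\|_2^2}{\|g_k\|_2^2}.
\end{equation}
This is the update of \cite{LBXL} with its vector $\eta_k=-\sum_{i\in\tau_k}f_i(x_k)e_i$ substituted, where $e_i$ is the $i$th unit vector. It is also one step of the minimal error method \cite{NS} for the subsystem $f_{\tau_k}(x)=0$.

\begin{method}[NGABK]
Apply \eqref{step} with
\[
\delta_k=\frac12\left(\frac{\max_j|f_j(x_k)|^2}{\|f(x_k)\|_2^2}+\frac1m\right),\qquad
\tau_k=\{i:\ |f_i(x_k)|^2\ge\delta_k\|f(x_k)\|_2^2\}.
\]
\end{method}

\begin{method}[MRNABK]
Fix $\varrho\in(0,1]$ and apply \eqref{step} with
\[
\tau_k=\{i:\ |f_i(x_k)|^2\ge\varrho\max_j|f_j(x_k)|^2\}.
\]
\end{method}

We use the abbreviations
\[
\theta_k=\frac{\|f_{\tau_k}(x_k)\|_2^2}{\|f(x_k)\|_2^2},\qquad
\gamma_k=\frac{\sigma_{\min}^2(f'(x_k))}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}.
\]

\begin{remark}\label{rem1}
The NGABK cutoff $\delta_k\|f(x_k)\|_2^2$ lies between the mean and the maximum of the squared residuals. Hence $\delta_k\ge1/m$, and in both methods $\tau_k$ contains an index of a largest residual. In particular $\theta_k\ge1/m$.
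\end{remark}

\section{Convergence analysis}\label{s4}
\begin{theorem}\label{thm1}
If $f$ is $\xi$-admissible, then every NGABK step is well defined and
\[
\|x_{k+1}-x_*\|_2^2\le\left(1-\frac{1-2\xi}{(1+\xi)^2}\,\frac{\delta_k|\tau_k|\,\sigma_{\min}^2(f'(x_k))}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}\right)\|x_k-x_*\|_2^2.
\]
\end{theorem}

\begin{proof}
Write $d=x_k-x_*$, $r=f(x_k)$ and $J=f'(x_k)$. Condition \eqref{cone} at $(x_k,x_*)$ says that there are numbers $t_i$ with
\begin{equation}\label{subst}
(Jd)_i=t_ir_i,\qquad |t_i-1|\le\xi\qquad(i\in[m]).
\end{equation}
Hence $g_k^Td=\sum_{i\in\tau_k}t_ir_i^2>0$. So $g_k\ne0$, and \eqref{step} gives
\[
\|d\|_2^2-\|d-\alpha_kg_k\|_2^2=\alpha_k\bigl(2g_k^Td-\|r_{\tau_k}\|_2^2\bigr)=\alpha_k\sum_{i\in\tau_k}(2t_i-1)r_i^2 .
\]
Divide by $\|d\|_2^2\le\sigma_{\min}^{-2}(J)\|Jd\|_2^2$ and use $\alpha_k\ge\sigma_{\max}^{-2}(J_{\tau_k})$ to get
\begin{equation}\label{quot}
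1-\frac{\|x_{k+1}-x_*\|_2^2}{\|x_k-x_*\|_2^2}
\ \ge\ \gamma_k\,\frac{\sum_{i\in\tau_k}(2t_i-1)r_i^2}{\sum_{i\in[m]}t_i^2r_i^2}
\ \ge\ \gamma_k\,\frac{1-2\xi}{(1+\xi)^2}\,\theta_k .
\end{equation}
Finally, $\theta_k\ge\delta_k|\tau_k|$ by the definition of $\tau_k$.
\end{proof}

\begin{remark}\label{rem2}
By Theorem \ref{thm1}, the iterates stay in the closed ball with centre $x_*$ and radius $\|x_0-x_*\|_2$. On this ball, continuity and full rank give $\sigma_{\min}(f'(x))\ge\mu$ and $\sigma_{\max}(f'(x))\le M$ for some $\mu,M>0$. Thus $\delta_k|\tau_k|\gamma_k\ge\mu^2/(mM^2)$, and $x_k\to x_*$ linearly. Also, the factor in Theorem \ref{thm1} is at most the factor
\[
1-\frac{1-2\xi}{(1+\xi)^2}\,\frac{\sigma_{\min}^2(f'(x_k))}{m\|f'(x_k)\|_F^2}
\]
given for NRK in \cite{NRK}, where $\|\cdot\|_F$ is the Frobenius norm.
\end{remark}

The derivation of \eqref{quot} needs only $f_{\tau_k}(x_k)\ne0$, so it covers the second method too.

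\begin{theorem}\label{thm2}
If $f$ is $\xi$-admissible and $\varrho\in(0,1]$, then every MRNABK step is well defined and
\begin{equation}\label{mr}
\|x_{k+1}-x_*\|_2^2\le\left(1-c\,\frac{|\tau_k|\,\sigma_{\min}^2(f'(x_k))}{m\,\sigma_{\max}^2(f'_{\tau_k}(x_k))}\right)\|x_k-x_*\|_2^2
\end{equation}
with $c=(1-2\xi)/(1+\xi)^2$.
\end{theorem}

\begin{proof}
The block selects the $|\tau_k|$ largest of the $m$ squared residuals, so $\theta_k\ge|\tau_k|/m$. Insert this in \eqref{quot}.
\end{proof}

\begin{remark}\label{rem3}
Theorem 2 of \cite{LBXL} is \eqref{mr} with $c=\varrho(1-2\xi)/(1+\xi^2)$. It follows from Theorem \ref{thm2} when $\varrho\le(1+\xi^2)/(1+\xi)^2$. For every $\xi\in[0,\frac12)$ this includes all $\varrho\le5/9$, and so the value $\varrho=0.1$ used for the comparisons in \cite{LBXL}.
\end{remark}

We next read off from \eqref{quot} the steps at which the printed constant can be kept for NGABK.

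\begin{theorem}\label{thm3}
If $f$ is $\xi$-admissible, then every NGABK step satisfies
\begin{equation}\label{sharp}
\|x_{k+1}-x_*\|_2^2\le\left(1-\frac{1-2\xi}{(1+\xi)^2-4\xi\theta_k}\,\theta_k\gamma_k\right)\|x_k-x_*\|_2^2 .
\end{equation}
Moreover, \eqref{bound} holds with the printed constant $c=(1-2\xi)/(1+\xi^2)$
\begin{enumerate}
\item[(i)] whenever $\xi=0$ or $\theta_k\ge1/2$, and in particular at every step if $m\le2$;
\item[(ii)] for all $k\ge k_0$, where $k_0$ depends on $f$, $\xi$ and $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem \ref{thm1}, and let $Q_k$ be the quotient of the two sums in \eqref{quot}. Since $t^2=(2t-1)+(t-1)^2$, we have $Q_k=N/(N+R)$, where
\begin{align*}
N&=\sum_{i\in\tau_k}(2t_i-1)r_i^2\ge(1-2\xi)\theta_k\|r\|_2^2,\\
R&=\sum_{i\in\tau_k}(t_i-1)^2r_i^2+\sum_{i\notin\tau_k}t_i^2r_i^2\le\bigl(\xi^2\theta_k+(1+\xi)^2(1-\theta_k)\bigr)\|r\|_2^2 .
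\end{align*}
For $N>0$ and $R\ge0$, the fraction $N/(N+R)$ is nondecreasing in $N$ and decreasing in $R$. Inserting the two bounds gives \eqref{sharp}.

The denominator in \eqref{sharp} equals $1+\xi^2+2\xi(1-2\theta_k)$. Together with $\theta_k\ge\delta_k|\tau_k|\ge1/m$, this proves (i).

For (ii) we may assume that $\xi>0$ and that the run is infinite. By Remark \ref{rem2}, $d\to0$. Since $r=\int_0^1f'(x_*+sd)\,d\;\mathrm{d}s$ and $f'$ is continuous, $\|Jd-r\|_2=o(\|d\|_2)$. Also $\mu\|d\|_2\le\|Jd\|_2\le(1+\xi)\|r\|_2$, so $\|Jd-r\|_2=o(\|r\|_2)$. Therefore
\[
Q_k=\frac{2r_{\tau_k}^T(Jd)_{\tau_k}-\|r_{\tau_k}\|_2^2}{\|Jd\|_2^2}=\theta_k+o(1).
\]
As $\theta_k\ge1/m$ and $c<1$, we obtain $Q_k\ge c\,\theta_k\ge c\,\delta_k|\tau_k|$ for all large $k$. Now apply the first inequality of \eqref{quot}.
\end{proof}

\section{Numerical examples}\label{s5}
The examples show that the change of constant is necessary. They are computed exactly, and Section \ref{s4} does not depend on them. The proof of Theorem \ref{thm3} indicates that the worst case has $t_i=1-\xi$ in the block and $t_i=1+\xi$ outside it. The following systems approach this case while satisfying \eqref{cone} on the whole space.

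\begin{lemma}\label{lem}
Let $0\le\xi<1/2$ and $w(s)=\min\{1,|s|\}$. Given $b_i\ge2$ and $\varepsilon_i\in\{-\xi,\xi\}$ for $i\in[m]$, define $f:\mathbb{R}^m\to\mathbb{R}^m$ by
\begin{equation}\label{family}
f_i(x)=b_i+\frac1{1+\varepsilon_i}\int_0^{x^{(i)}}\bigl(1+\varepsilon_i(1-w(s))\bigr)\,\mathrm{d}s .
\end{equation}
Then $f$ is $\xi$-admissible, $f(0)=b$, $f'(0)=I$, and $x_*^{(i)}=-(1+\varepsilon_i)b_i+\varepsilon_i/2$.
\end{lemma}

\begin{proof}
The Jacobian is continuous and diagonal with positive diagonal entries, and the values at $0$ are immediate. For $x^{(i)}\le-1$ the integral equals $x^{(i)}-\varepsilon_i/2$. The stated $x_*^{(i)}$ is less than $-1$, so $f(x_*)=0$.

To verify \eqref{cone}, we may assume $a=x^{(i)}\ne z=y^{(i)}$. Let $\bar w\in[0,1]$ be the mean of $w$ between $a$ and $z$. Then \eqref{cone} follows from
\begin{equation}\label{mean}
|w(a)-\bar w|\le1+\varepsilon_i(1-\bar w)
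\end{equation}
on multiplying by $\xi|a-z|/(1+\varepsilon_i)$. The right side of \eqref{mean} is at least $(1+\bar w)/2$, which is at least $\bar w-w(a)$. It remains to show that $w(a)-\bar w\le(1+\bar w)/2$, that is, $2w(a)\le1+3\bar w$. Since $w(a)\le1$, it suffices to prove $\bar w\ge w(a)/3$.

This is trivial for $a=0$. Otherwise the inequality $w(as)\ge w(a)w(s)$ and a change of variable reduce it to $a=1$. In that case $\bar w\ge1/2$ for $z\ge0$, and $\bar w=|z|/(1+|z|)\ge1/2$ for $z\le-1$. For $-1<z<0$ we have $\bar w=(1+z^2)/(2-2z)\ge1/3$, because $3z^2+2z+1>0$.
\end{proof}

In all examples we take $x_0=0$. Then $\alpha_0=\gamma_0=1$, and $x_1^{(i)}$ equals $-b_i$ for $i\in\tau_0$ and $0$ otherwise.

\begin{example}\label{ex1}
In \eqref{family} take $m=3$, $\xi=2/5$, $b=(83,78,78)^T$ and $\varepsilon=(-\xi,\xi,\xi)^T$. NGABK selects $\tau_0=\{1\}$, and
\[
x_0-x_*=(50,109,109)^T,\qquad x_1-x_*=(-33,109,109)^T .
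\]
The squared error falls from $26262$ to $24851$, a decrease of $1411$. The printed constant is $5/29$ and $\delta_0\ge1/3$, so \cite[Theorem 1]{LBXL} asserts a decrease of at least
\[
\frac5{29}\cdot\frac13\cdot26262>1509 .
\]
That theorem is therefore false as printed. The violation persists if $\xi$ is slightly enlarged with $f$ fixed, so requiring $\xi_i<\xi$ strictly would not repair it.
\end{example}

\begin{example}\label{ex2}
Fix $\xi\in[0,\frac12)$ and a vector $v\in\mathbb{R}^m$ with positive entries, and take $b=Lv$ with $L$ large. For either method, $\tau_0$ and $\theta_0$ do not depend on $L$, and neither does $\delta_0$. Choose $\varepsilon_i=-\xi$ for $i\in\tau_0$ and $\varepsilon_i=\xi$ otherwise. Since $-x_*^{(i)}/L\to(1+\varepsilon_i)v_i$,
\begin{equation}\label{limit}
\begin{aligned}
\lim_{L\to\infty}\left(1-\frac{\|x_1-x_*\|_2^2}{\|x_0-x_*\|_2^2}\right)
&=\frac{\bigl((1-\xi)^2-\xi^2\bigr)\theta_0}{(1-\xi)^2\theta_0+(1+\xi)^2(1-\theta_0)}\\
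&=\frac{(1-2\xi)\theta_0}{(1+\xi)^2-4\xi\theta_0}.
\end{aligned}
\end{equation}
So \eqref{sharp} becomes an equality in the limit.

For NGABK let $m\ge2$ and $v=(1,s,\dots,s)^T$ with $0<s<1$. Then $\tau_0=\{1\}$, and both $\theta_0$ and $\delta_0$ tend to $1/m$ as $s\to1$. By \eqref{limit}, a constant $c$ for which \eqref{bound} holds for all $\xi$-admissible systems of $m$ equations is at most
\[
c_m=\frac{1-2\xi}{(1+\xi)^2-4\xi/m}.
\]
Conversely, $c_m$ is valid by \eqref{sharp} and $\theta_k\ge\delta_k|\tau_k|\ge1/m$. Hence $c_m$ is the best constant for $m$ equations. The printed constant is exactly $c_2$, and $c_m<c_2$ whenever $m\ge3$ and $\xi>0$. As $m\to\infty$, $c_m$ tends to the constant of Theorem \ref{thm1}, which is therefore the best one depending only on $\xi$.
\end{example}

\begin{example}\label{ex3}
For MRNABK fix $\varrho\in(0,1]$ and use the same construction with $m=p^2$, where $p\ge2$ is an integer. Take $v_1=1$, $v_2=\dots=v_p=\sqrt\varrho$, and $v_i=s\sqrt\varrho$ for $i>p$, with $0<s<1$. Then $\tau_0=[p]$ and
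\[
\lim_{s\to1}\theta_0=\frac{1+(p-1)\varrho}{1+(p^2-1)\varrho}\sim\frac1p=\frac{|\tau_0|}m\qquad(p\to\infty).
\]
By \eqref{limit}, no $c>(1-2\xi)/(1+\xi)^2$ is valid in \eqref{mr} for all $\xi$-admissible systems. The condition $\varrho\le(1+\xi^2)/(1+\xi)^2$ in Remark \ref{rem3} is thus necessary as well as sufficient.
\end{example}

\section{Conclusion}\label{s6}
Written as the equation \eqref{subst}, the componentwise tangential cone condition reduces the analysis of NGABK and MRNABK to the single quotient \eqref{quot}. For $\xi<1/2$ and a Jacobian of full column rank, this proves the main theorem of \cite{LBXL} in a few lines, with $(1+\xi)^2$ in place of $1+\xi^2$. The printed statement is false, and no better constant depending only on $\xi$ is possible. Even so, each NGABK run violates the printed inequality at most finitely many times.

\end{document}
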